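\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathrm{F}}
\def\op{\mathrm{op}}
\def\tr{\operatorname{tr}}
\def\Reg{\operatorname{Reg}}
\def\dc{\mathsf{d}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\hA{\widehat{A}}
\def\hS{\widehat{\Sigma}}

\begin{document}

\title{The Minimax Regret of Jointly Convex Multistage Stochastic Programs with Elliptical Distribution Ambiguity}
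\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a stochastic program can be solved from $n$ observations of its $p$-dimensional noise when the noise is elliptical with finite variance and its location, shape and radial distribution are all unknown. The program has $T$ stages, i.i.d.\ noise, and fixed compact convex feasible sets of arbitrary dimension. Its cost is jointly convex in decisions and noise, and Lipschitz in the noise. Over this class, the minimax regret per stage, normalized by the Lipschitz constant and the noise scale, has exact order
\[
\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{p\,(p+\min\{T,n\})}}{n}\Big\}.
\]
For $T\le p$, accuracy $\varepsilon$ therefore takes order $p/\varepsilon+1/\varepsilon^2$ observations, whereas learning the distribution to that accuracy in Wasserstein distance takes at least order $p/\varepsilon^2$. The rate is attained by an explicit rule that corrects Tyler's shape estimator through an estimating equation built from the shadow prices of the program. We also prove a barrier for every model that ranks decisions by a monotone, translation-invariant functional chosen from the data alone. For one stage and $p\le n\le cp^2$, each such model has a Gaussian instance on which a solution within tolerance $Ce^{-cp^2/n}$ has regret of order $\sqrt{p/n}$. This covers sample average approximation, distributionally robust optimization with any data-driven ambiguity set, and composite Bayesian risk models.
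\end{abstract}

\section{Introduction}

Elliptical distributions are a standard way to model dependent uncertainty without fixing its tails. Such a vector has the form $\xi=\mu_0+r\Sigma_0^{1/2}u$, with a uniform direction $u$ and an independent radius $r$ whose law $P_0$ is arbitrary. \citet{chen2026} study stochastic programs in which $\mu_0$, $\Sigma_0$ and $P_0$ must all be learned from data. Their composite Bayesian risk--distributionally robust optimization (CBR--DRO) model places a Gibbs posterior on $(\mu_0,\Sigma_0)$ and an ambiguity set on $P_0$. They prove that the posterior is consistent, and they observe good decisions in experiments where the sample size $n$ is comparable to the dimension $p$. They give no bound on the quality of these decisions, and they leave multistage problems open.

Two questions follow. The first is \emph{statistical}: how good can a decision be under elliptical ambiguity, as a function of the sample size, the dimension and the horizon? The second concerns \emph{modeling}: can a suitable posterior, ambiguity set and risk measure guarantee that performance? We address both for costs that are jointly convex in decisions and noise and $L$-Lipschitz in each noise vector. The basic example is a linear program with complete recourse and a random right-hand side. Throughout, $\sigma^2$ bounds the total variance of $\xi$.

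We first discuss the statistical question. Classical bounds for sample average approximation (SAA) and stochastic approximation depend on the dimension or geometry of the feasible set \citep{shapiro2005,nemirovski2009}. Bounds that avoid this dependence come from stability theory \citep{romisch2003} and Wasserstein distributionally robust optimization (DRO) \citep{esfahani2018}. The closest result of this kind is due to \citet{iyengar2022}, who center the ambiguity set at a parametric estimate. These arguments bound the regret by $L$ times the Wasserstein error of the estimate, which in the elliptical class gives at best order $L\sigma\sqrt{p/n}$. Faster rates for plug-in decisions are known under margin conditions \citep{hu2022}, and in fixed dimension under smoothness and nondegeneracy conditions \citep{elmachtoub2023}.

We show that, with no such conditions, the one-stage minimax regret is of order $L\sigma(p/n+n^{-1/2})$. The unknown shape costs only the square of its relative estimation error. The unknown radial law costs as much as a one-dimensional newsvendor problem. The same rate per stage holds for up to $p$ stages. Beyond that the shape term grows like $\sqrt{pT}/n$, until it reaches the estimation rate $\sqrt{p/n}$ at $T=n$.

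The optimal rule uses joint convexity as follows. Up to small errors, the regret of a plug-in policy is at most an inner product of two matrices. One is the error in the fitted shape. The other is the gap between the shadow prices that the policy meets on real data and those that the fitted model predicts. This gap can be observed, so every policy with large regret reveals a direction in which to improve the shape. We follow these directions and average the resulting policies. The update and its analysis use online gradient ascent \citep{zinkevich2003}, adaptive step sizes \citep{streeter2010} and online-to-batch averaging \citep{cesa2004}. The idea of adjusting an initial fit toward its eventual use appears in targeted maximum likelihood \citep{vanderlaan2006}. The SHAPE algorithm of \citet{cheung2000} corrects an approximate recourse function by sampled subgradients in the decision variable.

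We next turn to the modeling question. SAA, DRO, Bayesian risk optimization \citep{wu2018} and CBR--DRO all summarize the data in a monotone functional and then minimize it. In other asymptotic regimes this separation of estimation from optimization is known to be optimal or dominant \citep{vanparys2021,elmachtoub2023}. We show that for $p\ll n\ll p^2/\log p$ no such model guarantees the minimax rate for its approximate solutions, even at a superpolynomially small tolerance. Like the lower bound of \citet{feldman2016} for empirical risk minimization, this result exhibits a bad solution of the surrogate problem. It applies to every monotone, translation-invariant functional, and its proof uses an exchangeability argument related to that of \citet{calafiore2005}.

Our contributions are the following.
\begin{itemize}
\item \textbf{The minimax rate.} For jointly convex Lipschitz costs and i.i.d.\ elliptical noise with finite variance, we find the minimax regret up to absolute constants for all $n$, $T$ and $p\ge2$ (Theorem~\ref{thm:main}). No condition number and no decision dimension enters. Neither joint convexity nor ellipticity can be dropped (Proposition~\ref{prop:necessary}).

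\item \textbf{A barrier for Bayesian and robust models.} For $T=1$ and $p\le n\le cp^2$, every monotone, translation-invariant functional chosen without the cost admits nearly optimal solutions with regret of order $L\sigma\sqrt{p/n}$ (Theorem~\ref{thm:blind}). For the Gaussian maximum likelihood plug-in, the same holds for exact solutions in a slightly smaller range (Proposition~\ref{prop:mle}).

\item \textbf{An explicit optimal rule.} The rule requires no knowledge of $L$, $\sigma$ or the radial law, and its guarantee holds for arbitrary approximate solutions of its subproblems (Theorem~\ref{thm:match} and Proposition~\ref{prop:pilot}).
\end{itemize}

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:rate} states the minimax rate and the barrier, Section~\ref{sec:rule} constructs the rule, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent\textbf{Notation.}
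We write $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms, and $\langle A,B\rangle=\tr(A^\top B)$. The order $\preceq$ is the semidefinite order on symmetric matrices. We put $\E[Z;\cE]=\E[Z\mathbf 1_{\cE}]$. The letters $C,c$ denote positive absolute constants that may change from line to line. A $\tau$-subgradient of a convex function $h$ at $y$ is a vector $b$ with $h(y')\ge h(y)+\langle b,y'-y\rangle-\tau$ for all $y'$. All selections are measurable.

\section{Preliminaries}\label{sec:prel}

This section introduces the distributions and the programs that we consider.

\subsection{Elliptical Distributions and Tyler's Estimator}

\begin{definition}
For $p\ge2$, let $\mathcal P(\sigma)$ be the set of laws of $\xi=\mu_0+r\Sigma_0^{1/2}u$, where $\Sigma_0$ is positive definite, $u$ is uniform on the unit sphere of $\R^p$, $r>0$ is independent of $u$, and $\E\|\xi-\mu_0\|^2\le\sigma^2$.
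\end{definition}

Given centered observations $y_1,\dots,y_N$, the estimator of \citet{tyler1987} is the positive definite solution of
\[
\hS=\frac pN\sum_{i=1}^N\frac{y_iy_i^\top}{y_i^\top\hS^{-1}y_i},\qquad \tr\hS=p .
\]
Since a shape is defined only up to scale, we measure its error by
\[
\hat\varepsilon=\Big\|\frac{p}{\tr(\hS^{-1}\Sigma_0)}\,\hS^{-1/2}\Sigma_0\hS^{-1/2}-I\Big\|_\op .
\]
If there is no unique solution, we put $\hS=I$ and $\hat\varepsilon=\infty$. We use Theorem~1.1 of \citet{lau2025}, which sharpens \citet{franks2020}, in the following form. There are absolute constants $C_0\ge1$ and $c_0\in(0,1/2]$ such that, for $N$ i.i.d.\ nonzero centered elliptical observations,
\begin{equation}\label{eq:tyler}
\P(\hat\varepsilon>t)\le Ce^{-cNt^2}\qquad\text{whenever}\quad C_0\sqrt{p/N}\le t\le c_0 .
\end{equation}
Our trace normalization changes their error by a factor of at most three, which is absorbed in the constants.

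\subsection{Convex Multistage Programs}

At stage $t=1,\dots,T$, a decision $x_t\in\cX_t$ is taken and then $\xi_t\in\R^p$ is revealed. The $\xi_t$ are i.i.d.\ with law $P$, and the total cost is $f(x_{1:T},\xi_{1:T})$.

\begin{definition}
The class $\mathcal F_T(L)$ consists of the programs in which each $\cX_t$ is a nonempty compact convex set of any finite dimension, $f$ is continuous and jointly convex in all its arguments, and
\[
|f(x,\xi)-f(x,\xi')|\le L\sum_{t=1}^T\|\xi_t-\xi_t'\| .
\]
\end{definition}

\begin{example}
Let $f(x,\xi)=a^\top x+\min\{q^\top y: Wy=H\xi-Bx,\ y\ge0\}$, with a nonempty bounded dual feasible set. Then $f\in\mathcal F_1(L)$, where $L$ is the maximum of $\|H^\top\lambda\|$ over dual feasible $\lambda$. Multistage examples include linear dynamics with additive noise and convex Lipschitz stage costs. There $L$ bounds the effect of one noise vector on the total cost.
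\end{example}

A policy $\pi$ chooses $x_t$ as a function of $\xi_{<t}$. We write $J_P(\pi)$ for its expected cost, $V(P)=\inf_\pi J_P(\pi)$, and $\Reg_P(\pi)=J_P(\pi)-V(P)$.

For a law $M$ with finite mean, define $Q_T=f$ and
\begin{equation}\label{eq:dp}
Q_{t-1}(x_{<t},\xi_{<t})=\min_{x_t\in\cX_t}\int Q_t(x_{\le t},\xi_{<t},y)\,M(\mathrm dy).
\end{equation}
A policy is \emph{$\tau$-greedy for $M$} if it attains each minimum within $\tau$ along every noise history. It can thus be run on data from any distribution. Along such a run we write
\[
h_t(y)=Q_t(x_{\le t},\xi_{<t},y).
\]
The subgradients of $h_t$ are the \emph{shadow prices} of the stage-$t$ noise. Finally, let
\[
\dc(P,M)=\sup\Big\{\Big|\int h\,\mathrm dP-\int h\,\mathrm dM\Big|: h\text{ convex and $1$-Lipschitz}\Big\}.
\]
We use the same symbol for the distance between the laws of two random vectors.

\section{Minimax Regret under Elliptical Distribution Ambiguity}\label{sec:rate}

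We first state the optimal rate and then compare it with what Bayesian and robust models can guarantee.

\subsection{The Minimax Rate}

A \emph{rule} $\hat\pi$ maps a sample $\cD$ of $n$ i.i.d.\ observations from $P$ to a policy. It may use $f$ and may be randomized. The sample is independent of the noise on which the policy is evaluated. Define
\[
\mathfrak R(n,p,T)=\frac1{L\sigma T}\ \sup_{f\in\mathcal F_T(L)}\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P(\sigma)}\E\Reg_P(\hat\pi).
\]
By rescaling, this does not depend on $L$ or $\sigma$.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $p\ge2$ and $T\ge1$, let
\[
\mathfrak r(n,p,T)=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt{p\,(p+\min\{T,n\})}}{n}\Big\}.
\]
Then $c\,\mathfrak r\le\mathfrak R\le C\,\mathfrak r$. The rule of Section~\ref{sec:rule}, run with tolerance $\tau\ge0$, satisfies
\[
\E\Reg_P(\hat\pi)\le CL\sigma T\,\mathfrak r(n,p,T)+3T\tau
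\]
for every $f\in\mathcal F_T(L)$ and $P\in\mathcal P(\sigma)$. The lower bound already holds for laws with known center, compact support and a bounded density.
\end{theorem}

Equivalently, for $\varepsilon\le c$, the number of observations needed for regret $\varepsilon L\sigma$ per stage has order
\[
\frac1{\varepsilon^2}+
\begin{cases}
p/\varepsilon, & T\le p,\\
\sqrt{pT}/\varepsilon, & p\le T\le p/\varepsilon^2,\\
p/\varepsilon^2, & T\ge p/\varepsilon^2 .
\end{cases}
\]
In particular, once $n\ge p(p+T)$, the normalized regret is of order $n^{-1/2}$, with no dependence on the dimension or the horizon. The next proposition shows that both structural assumptions are needed.

\begin{proposition}\label{prop:necessary}
Let $T=1$.
\begin{enumerate}[label=(\roman*)]
\item If joint convexity is replaced by convexity in $x$ alone, the normalized minimax regret is at least $c\sqrt{p/n}$ for $n\ge p$.
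\item If $\mathcal P(\sigma)$ is replaced by all laws with total variance at most $\sigma^2$, it is at least $1/8$ for $p\ge C$ and $n\le e^{cp}$.
\end{enumerate}
\end{proposition}

For any cost that is $L$-Lipschitz in $\xi$, the plug-in regret is at most $2L$ times the $1$-Wasserstein error. Part (i) therefore also shows that $P$ cannot be estimated in that distance at a rate better than $\sigma\sqrt{p/n}$.

\subsection{Comparison with Bayesian and Distributionally Robust Models}

In this subsection $T=1$.

\begin{definition}
A \emph{cost-blind model} assigns to each sample $\cD$, possibly with independent randomization, a real-valued functional $\rho_\cD$ on the Lipschitz functions on $\R^p$. The functional is monotone, satisfies $\rho_\cD(h+a)=\rho_\cD(h)+a$ for constants $a$, is measurable in $\cD$, and does not depend on $f$. A \emph{$\tau$-solution} is a point that minimizes $\rho_\cD(f(x,\cdot))$ over $\cX_1$ within $\tau$.
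\end{definition}

\begin{example}
Whenever they are finite, the following are cost-blind models: the expectation under any estimate of $P$; the worst-case expectation over any data-driven ambiguity set; and the CBR--DRO functional
\[
\rho_\cD(h)=\rho_{(\mu,\Sigma)\sim\Pi_n}\Big(\sup_{Q\in\mathcal M(\mu,\Sigma)}\E_{r\sim Q,\,u}\,h(\mu+r\Sigma^{1/2}u)\Big),
\]
for any posterior $\Pi_n$, any radial ambiguity sets $\mathcal M$, and any monetary risk measure $\rho$.
\end{example}

\begin{theorem}\label{thm:blind}
Let $p\le n\le cp^2$ and $\tau=CL\sigma e^{-cp^2/n}$. For every cost-blind model there are $f\in\mathcal F_1(L)$ and a Gaussian law $P\in\mathcal P(\sigma)$ such that, with probability at least $1/2$, the model has a $\tau$-solution $x$ with
\[
\Reg_P(x)\ge cL\sigma\sqrt{p/n}.
\]
\end{theorem}

For instance, take $n=p^{3/2}$. Then every cost-blind model admits solutions within tolerance $Ce^{-c\sqrt p}$ whose normalized regret is at least of order $p^{-1/4}$. With the same tolerance, the rule of Theorem~\ref{thm:main} guarantees order $p^{-1/2}$.

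\begin{remark}[Cross-validation]
Suppose the cost is used to select one of $H$ cost-blind models. Apply Theorem~\ref{thm:blind} to their average. The instance in the proof has a decision that is optimal for every monotone functional, so the bad point is an $H\tau$-solution of each of the $H$ models.
\end{remark}

Theorem~\ref{thm:blind} concerns approximate solutions, which is what a solver certifies. For the most classical model the loss also occurs at exact solutions, even if the center and the radial law are known.

\begin{proposition}\label{prop:mle}
Let $Cp\le n\le p^2/(C\log p)$ and $P=N(0,\sigma^2I/p)$. Let $\widehat P$ be the maximum likelihood estimate among centered Gaussian laws. There is $f\in\mathcal F_1(L)$ such that, with probability at least $1/2$, every exact minimizer of $\E_{\widehat P}f(x,\xi)$ has regret at least $cL\sigma\sqrt{p/n}$.
\end{proposition}

\section{Construction of the Optimal Rule}\label{sec:rule}

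We first describe a procedure that improves an initial model and does not use ellipticity. We then build the initial model for elliptical data.

\subsection{An Estimating Equation for Shadow Prices}

An \emph{initial model} consists of a vector $m$, an invertible matrix $\hA$, a number $\delta\in(0,1/2]$, and the law of a random vector $\hat z$. Put
\[
\cA=\{\hA(I+\Delta):\|\Delta\|_\op\le\delta\},\qquad M_A=\text{law of }m+A\hat z,\qquad v(A)=V(M_A).
\]
The function $v$ is convex by Lemma~\ref{lem:dp}. Its subgradient records the cross moment between shadow prices and standardized noise that the model predicts. Algorithm~\ref{alg} compares this prediction with the cross moment observed on data. The difference $G_k$ serves as an estimating function for $A$.

\begin{algorithm}[htbp]
\caption{Price matching}\label{alg}
\begin{algorithmic}[1]
\State Take an initial model, a tolerance $\tau\ge0$, and $K$ blocks of $T$ fresh observations. Set $A_1=\hA$.
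\For{$k=1,\dots,K$}
\State Choose a $\tau$-greedy policy $\pi^k$ for $M_{A_k}$ and a $\tau$-subgradient $\Lambda_k$ of $v$ at $A_k$.
\State Run $\pi^k$ on the $k$th block $\xi_1,\dots,\xi_T$. At stage $t$, choose a $\tau$-subgradient $b_t$ of $h_t$ at $\xi_t$.
\State Set $G_k=\sum_{t=1}^T b_t\big(A_k^{-1}(\xi_t-m)\big)^\top-\Lambda_k$.
\State Set $\eta_k=\sqrt2\,\delta\|\hA\|_\F\big(\sum_{j\le k}\|G_j\|_\F^2\big)^{-1/2}$, or $\eta_k=0$ if the sum vanishes.
\State Let $A_{k+1}$ be the Frobenius projection of $A_k+\eta_kG_k$ onto $\cA$.
\EndFor
\State \Return $\bar\pi=K^{-1}\sum_k\pi^k$.
\end{algorithmic}
\end{algorithm}

The choices in lines 3 and 4 are arbitrary and may even depend on $P$. They must not depend on observations that have not yet been reached. The quality of the initial model is measured as follows.

\begin{assumption}\label{ass:pilot}
There are $A_*\in\cA$ and numbers $s,\gamma$ such that $z=A_*^{-1}(\xi-m)$, with $\xi\sim P$, satisfies
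\[
\E zz^\top\preceq s^2I,\qquad \E\hat z\hat z^\top\preceq s^2I,\qquad \sup_{A\in\cA}\dc(Az,A\hat z)\le\gamma .
\]
\end{assumption}

\begin{theorem}\label{thm:match}
Let $f\in\mathcal F_T(L)$ and let Assumption~\ref{ass:pilot} hold.
\begin{enumerate}[label=(\roman*)]
\item Every $\tau$-greedy policy for $M_{\hA}$ has regret at most $2TL(\gamma+\delta s\|\hA\|_\F)+T\tau$.
\item The output of Algorithm~\ref{alg} satisfies
\[
\E\Reg_P(\bar\pi)\le TL\Big[2\gamma+s\|\hA\|_\F\Big(8\delta^2+15\,\delta\sqrt{\frac{p+T}{KT}}\Big)\Big]+3T\tau .
\]
\end{enumerate}
\end{theorem}

Thus $KT$ further observations multiply the first-order term $\delta$ in part (i) by a factor of order $\sqrt{(p+T)/(KT)}$.

\subsection{The Initial Model for Elliptical Data}

Let $N=\lfloor n/5\rfloor$ and $\delta=C_0\sqrt{p/N}$. Suppose that $N\ge1$ and $\delta\le c_0$, so that $N\ge4p$. Form four disjoint subsamples of sizes $2N,N,N,N$.
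\begin{enumerate}[label=(\alph*)]
\item Let $\hS$ be Tyler's estimator for $N$ disjoint pairwise differences from the first subsample, and let $\hA=\hS^{1/2}$. Differencing removes the center, as in \citet{dumbgen1998}.
\item Let $m$ be the mean of the second subsample.
\item For $\xi_i$ in the third subsample, let
\[
\hat r_i=\min\big\{\|\hA^{-1}(\xi_i-m)\|,\ n^2\|\xi_i-m\|/\|\hA\|_\F\big\}.
\]
Let $\hat z=\hat ru$, where $\hat r$ is drawn uniformly from these values, independently of the uniform direction $u$.
\end{enumerate}
The first entry in the minimum is the radial pseudo-observation of \citet{chen2026}. The second protects against the rare event that $\hS$ is inaccurate.

\begin{proposition}\label{prop:pilot}
Let $P\in\mathcal P(\sigma)$, $\delta\le c_0$ and $\cE=\{\hat\varepsilon\le c_0\}$. On $\cE$, Assumption~\ref{ass:pilot} holds with $A_*,s,\gamma$ determined by $P$ and the first three subsamples, and
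\[
\E[s\|\hA\|_\F;\cE]\le C\sigma,\qquad \E[\gamma;\cE]\le C\sigma\Big(\frac pn+\frac1{\sqrt n}\Big).
\]
Moreover, $\E[\sup_{A\in\cA}\dc(P,M_A);\cE^c]\le C\sigma/\sqrt n$.
\end{proposition}

The complete rule has three cases.
\begin{itemize}
\item If $N=0$ or $\delta>c_0$, return a $\tau$-greedy policy for the point mass at the first observation.
\item Otherwise, if $T>N$, return a $\tau$-greedy policy for $M_{\hA}$.
\item Otherwise, run Algorithm~\ref{alg} on the fourth subsample with $K=\lfloor N/T\rfloor$.
\end{itemize}
Each round solves a nominal convex stochastic program under an explicit distribution. Our results count observations and do not bound the time needed to solve these programs.

\section{Concluding Remarks}\label{sec:concl}

For jointly convex Lipschitz programs with elliptical noise of finite variance, good decisions need fewer observations than a good estimate of the distribution, unless the horizon is long. Theorem~\ref{thm:main} measures this saving up to absolute constants. Theorem~\ref{thm:blind} shows that, in high dimension, no choice of posterior, ambiguity set or risk measure guarantees it for approximate solutions.

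Three questions remain. First, we do not know whether some cost-blind model attains the minimax rate when it is solved exactly. Second, the lower bound $n^{-1/2}$ uses a radial law with a gap in its support, and regular radial laws may allow a faster rate. Third, the portfolio cost in the experiments of \citet{chen2026} is neither jointly convex nor Lipschitz, so Theorem~\ref{thm:main} does not apply to it. Proposition~\ref{prop:necessary}(i) rules out an extension to all costs that are convex in the decision, but not to particular costs of that kind.

\begin{thebibliography}{99}\small

\bibitem[Assouad(1983)]{assouad1983} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 296, 1983.

\bibitem[Calafiore and Campi(2005)]{calafiore2005} G.~Calafiore and M.~C. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 102, 2005.

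\bibitem[Cesa-Bianchi et~al.(2004)]{cesa2004} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50, 2004.

\bibitem[Chen and Xu(2026)]{chen2026} R.~Chen and H.~Xu. A composite Bayesian risk--distributionally robust optimization model for stochastic programming with elliptical distribution ambiguity. arXiv:2610.16883, 2026.

\bibitem[Cheung and Powell(2000)]{cheung2000} R.~K. Cheung and W.~B. Powell. SHAPE: a stochastic hybrid approximation procedure for two-stage stochastic programs. \emph{Operations Research}, 48, 2000.

\bibitem[Cheung and Simchi-Levi(2019)]{cheung2019} W.~C. Cheung and D.~Simchi-Levi. Sampling-based approximation schemes for capacitated stochastic inventory control models. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem[Davidson and Szarek(2001)]{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

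\bibitem[D\"umbgen(1998)]{dumbgen1998} L.~D\"umbgen. On Tyler's M-functional of scatter in high dimension. \emph{Annals of the Institute of Statistical Mathematics}, 50, 1998.

\bibitem[Elmachtoub et~al.(2023)]{elmachtoub2023} A.~N. Elmachtoub, H.~Lam, H.~Zhang, and Y.~Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. arXiv:2304.06833, 2023.

\bibitem[Feldman(2016)]{feldman2016} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[Franks and Moitra(2020)]{franks2020} C.~Franks and A.~Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In \emph{COLT}, 2020.

\bibitem[Hu et~al.(2022)]{hu2022} Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \emph{Management Science}, 68, 2022.

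\bibitem[Iyengar et~al.(2022)]{iyengar2022} G.~Iyengar, H.~Lam, and T.~Wang. Hedging complexity in generalization via a parametric distributionally robust optimization framework. arXiv:2212.01518, 2022.

\bibitem[Lau and Ramachandran(2025)]{lau2025} L.~C. Lau and A.~Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.

\bibitem[Mohajerin Esfahani and Kuhn(2018)]{esfahani2018} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171, 2018.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 2009.

\bibitem[R\"omisch(2003)]{romisch2003} W.~R\"omisch. Stability of stochastic programming problems. In \emph{Handbooks in Operations Research and Management Science}, vol.~10, 2003.

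\bibitem[Shapiro and Nemirovski(2005)]{shapiro2005} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems. In \emph{Continuous Optimization}. Springer, 2005.

\bibitem[Streeter and McMahan(2010)]{streeter2010} M.~Streeter and H.~B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

\bibitem[Tyler(1987)]{tyler1987} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 15, 1987.

\bibitem[van der Laan and Rubin(2006)]{vanderlaan2006} M.~J. van der Laan and D.~Rubin. Targeted maximum likelihood learning. \emph{International Journal of Biostatistics}, 2, 2006.

\bibitem[Van Parys et~al.(2021)]{vanparys2021} B.~P.~G. Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67, 2021.

\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

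\bibitem[Wu et~al.(2018)]{wu2018} D.~Wu, H.~Zhu, and E.~Zhou. A Bayesian risk approach to data-driven stochastic optimization: formulations and asymptotics. \emph{SIAM Journal on Optimization}, 28, 2018.

\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Lemmas and Proofs}\label{sec:proofs}

\subsection{Lemmas}

We use the following standard facts \citep{davidson2001,vershynin2018}.
\begin{enumerate}[label=(F\arabic*)]
\item For uniform $u$ and symmetric $H$, we have $\E uu^\top=I/p$, $\operatorname{Var}(u^\top Hu)\le2\|H\|_\F^2/p^2$ and $\P(|u_1|\le t)\le t\sqrt p$. The vector $\sqrt p\,u$ is sub-Gaussian with an absolute constant.
\item The singular values of an $n\times\ell$ standard Gaussian matrix, $n\ge\ell$, lie within $\sqrt\ell+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
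\item For $T$ i.i.d.\ centered vectors in $\R^p$ that are sub-Gaussian with an absolute constant, the empirical second-moment matrix has operator norm error at most $C(\sqrt{(p+t)/T}+(p+t)/T)$ with probability at least $1-2e^{-t}$.
\end{enumerate}

\begin{lemma}\label{lem:dp}
Let $f\in\mathcal F_T(L)$, let $P$ and $M$ have finite means, and let $\pi$ be $\tau$-greedy for $M$. Then each $h_t$ is convex and $L$-Lipschitz, and
\begin{equation}\label{eq:telescope}
J_P(\pi)\le V(M)+\sum_{t=1}^T\E_P\Big[h_t(\xi_t)-\int h_t\,\mathrm dM\Big]+T\tau .
\end{equation}
Consequently,
\begin{equation}\label{eq:stab}
|V(P)-V(M)|\le TL\,\dc(P,M),\qquad \Reg_P(\pi)\le2TL\,\dc(P,M)+T\tau .
\end{equation}
If $\E\hat z\hat z^\top\preceq s^2I$, then $v$ is convex and $TLs$-Lipschitz on $\R^{p\times p}$ in the Frobenius norm.
\end{lemma}

\begin{proof}
Integration and minimization over a fixed compact convex set preserve continuity, joint convexity and the Lipschitz bound in each noise vector. So all $Q_t$ have these properties, and $Q_0=V(M)$ by dynamic programming.

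Along a run of $\pi$ we have $Q_t=h_t(\xi_t)$ and $Q_{t-1}\ge\int h_t\,\mathrm dM-\tau$. Summing $Q_t-Q_{t-1}$ gives \eqref{eq:telescope}. Since $h_t$ is determined by $\xi_{<t}$, each summand is at most $L\,\dc(P,M)$. Taking $\tau=0$ and exchanging $P$ and $M$ gives the first part of \eqref{eq:stab}, and the second part follows.

For $M=M_A$, write the integral in \eqref{eq:dp} as $\E\,Q_t(x_{\le t},\xi_{<t},m+A\hat z)$. Backward induction shows that $Q_t$ is jointly convex in $(A,x_{\le t},\xi_{\le t})$, so $v$ is convex. Finally, $\dc(M_A,M_{A'})\le\E\|(A-A')\hat z\|\le s\|A-A'\|_\F$.
\end{proof}

\begin{lemma}\label{lem:radial}
Let $P_N$ be the empirical law of $N$ i.i.d.\ copies of a positive variable $r\sim P_0$. Then $\E\,\dc(P_0,P_N)\le12\sqrt{\E r^2/N}$.
\end{lemma}

\begin{proof}
On $[0,\infty)$, a convex $1$-Lipschitz function has the form $a_0+a_1r+\int(r-y)_+\,\nu(\mathrm dy)$, with $|a_1|\le1$ and $\nu$ a measure on $[0,\infty)$ of mass at most $2$. Hence $\dc(P_0,P_N)\le3\sup_{y\ge0}|\int(r-y)_+\,\mathrm d(P_N-P_0)|$. By symmetrization with independent signs $\epsilon_i$, the expected supremum is at most
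\[
\frac2N\,\E\sup_{y\ge0}\Big|\sum_i\epsilon_ir_i(1-y/r_i)_+\Big| .
\]
Order the $r_i$ decreasingly. The weights $(1-y/r_i)_+$ are then nonincreasing and lie in $[0,1]$. Summation by parts bounds the last supremum by $\max_k|\sum_{i\le k}\epsilon_ir_i|$. By Doob's inequality, this maximum has expectation at most $2\sqrt{N\E r^2}$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $g(x,\xi_{1:T})$ be continuous, jointly convex and $L$-Lipschitz in each $\xi_t$ on the set where all $\|\xi_t\|\le R$. Then its \emph{extension}
\[
f(x,\xi)=\min_{\|\zeta_1\|,\dots,\|\zeta_T\|\le R}\Big\{g(x,\zeta)+L\sum_t\|\xi_t-\zeta_t\|\Big\}
\]
belongs to $\mathcal F_T(L)$ and equals $g$ on that set. The map $g\mapsto f$ is monotone and commutes with adding constants.
\end{lemma}

\begin{proof}
Minimization over a fixed compact convex set preserves continuity, joint convexity and the Lipschitz bound in $\xi$. If $\xi$ lies in the set, the Lipschitz bound on $g$ makes $\zeta=\xi$ optimal. The last claim is immediate.
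\end{proof}

For the lower bounds, fix a probability density $q$ such that $\sqrt q$ is smooth with compact support in $(-1,0)$. Let $\log r$ have density $q$, and let $P_\Sigma$ be the law of $r\Sigma^{1/2}u$. For $n\ge p$ put
\[
\kappa=\sqrt{p/n},\qquad \cS=\{\Sigma=\Sigma^\top:\|\Sigma-I\|_\op\le\kappa/2\},\qquad \beta=\E r^2/p\in[e^{-2}/p,\,1/p].
\]
For $\Sigma\in\cS$, the law $P_\Sigma$ has a bounded density, is supported in the ball of radius $2$, and has second-moment matrix $\beta\Sigma$.

\begin{lemma}\label{lem:assouad}
For $n\ge p\ge2$, every estimator $\widetilde\Sigma$ based on $n$ observations from $P_\Sigma$ satisfies $\sup_{\Sigma\in\cS}\E\|\widetilde\Sigma-\Sigma\|_\F^2\ge cp^2/n$.
\end{lemma}

\begin{proof}
Up to a factor that does not depend on $\Sigma$, the density of $P_\Sigma$ at $y$ is $(\det\Sigma)^{-1/2}r^{-p}q(\log r)$, where $r=\|\Sigma^{-1/2}y\|$. With $\widetilde H=\Sigma^{-1/2}H\Sigma^{-1/2}$, its score in the direction $H$ is
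\[
\tfrac12\big(p\,u^\top\widetilde Hu-\tr\widetilde H\big)-\tfrac12(q'/q)(\log r)\,u^\top\widetilde Hu .
\]
By (F1), the score has second moment at most $C\|H\|_\F^2$ on $\cS$. Integrating along a segment shows that the square roots of two densities are within $C\|\Sigma-\Sigma'\|_\F$ in $L^2$. Squared Hellinger distance is subadditive over products. So the total variation distance between the $n$-sample laws is at most $C\sqrt n\,\|\Sigma-\Sigma'\|_\F$.

We now follow \citet{assouad1983}. Let $\omega$ range over the symmetric matrices with zero diagonal and off-diagonal entries $\pm1$, and put $\Sigma_\omega=I+a\omega/\sqrt n$. For uniform $\omega$ we have $\E\|\omega\|_\op\le C\sqrt p$ \citep[Section~4.4]{vershynin2018}. Choose the absolute constant $a$ so small that at least three quarters of the $\Sigma_\omega$ lie in $\cS$, and neighboring vertices in $\cS$ have total variation distance at most $1/2$.

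For each entry $i<j$, at least half of the edges of the cube in that direction have both ends in $\cS$. On such an edge, the two mean squared errors for this entry sum to at least $a^2/(2n)$. Summing over edges and entries, some $\Sigma_\omega\in\cS$ has risk at least $\binom p2a^2/(8n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

\begin{proof}
Part (i) follows from \eqref{eq:stab} and $\dc(P,M_{\hA})\le\gamma+s\|A_*-\hA\|_\F$. We prove part (ii).

\underline{Step 1: the regret of one policy.} Condition on everything up to line 3 of round $k$. Put
\[
D_k=A_*-A_k,\qquad z_t=A_*^{-1}(\xi_t-m),\qquad y_t=A_k^{-1}(\xi_t-m)=z_t+A_k^{-1}D_kz_t .
\]
Since $A_k,A_*\in\cA$ and $\delta\le1/2$,
\[
\|D_k\|_\F\le2\delta\|\hA\|_\F,\qquad\|A_k^{-1}D_k\|_\op\le4\delta,\qquad\|A_k^{-1}A_*\|_\op\le3 .
\]
A $\tau$-subgradient of a globally Lipschitz convex function has norm at most the Lipschitz constant. Hence $\|b_t\|\le L$ and $\|\Lambda_k\|_\F\le TLs$.

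As $\xi_t=m+A_kz_t+D_kz_t$, the subgradient inequality gives
\begin{align*}
h_t(\xi_t)&\le h_t(m+A_kz_t)+\langle b_t,D_kz_t\rangle+\tau\\
&=h_t(m+A_kz_t)+\langle b_ty_t^\top,D_k\rangle-\langle b_t,D_kA_k^{-1}D_kz_t\rangle+\tau .
\end{align*}
Given the past, the first term has expectation at most $\int h_t\,\mathrm dM_{A_k}+L\gamma$. The third term has expected absolute value at most $Ls\|D_kA_k^{-1}D_k\|_\F\le8Ls\delta^2\|\hA\|_\F$.

The subgradient inequality for $v$ and \eqref{eq:stab} give
\[
v(A_k)\le v(A_*)-\langle\Lambda_k,D_k\rangle+\tau\le V(P)+TL\gamma-\langle\Lambda_k,D_k\rangle+\tau .
\]
Insert these bounds into \eqref{eq:telescope} and remove the conditioning:
\begin{equation}\label{eq:one}
\E\Reg_P(\pi^k)\le\E\langle G_k,D_k\rangle+TL\big(2\gamma+8s\delta^2\|\hA\|_\F\big)+3T\tau .
\end{equation}

\underline{Step 2: the size of $G_k$.} Let $\E_t$ be the expectation given everything before $\xi_t$. Then $\E_ty_ty_t^\top\preceq9s^2I$. For any $U$ with $\|U\|_\F=1$,
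\[
\langle\E_tb_ty_t^\top,U\rangle=\E_t\langle b_t,Uy_t\rangle\le3Ls .
\]
So $\|\E_tb_ty_t^\top\|_\F\le3Ls$. The matrices $b_ty_t^\top-\E_tb_ty_t^\top$ are martingale differences with second moment at most $9L^2s^2p$. Therefore
\begin{equation}\label{eq:G}
\big(\E\|G_k\|_\F^2\big)^{1/2}\le3Ls\sqrt{Tp}+3TLs+TLs\le5Ls\sqrt{T(p+T)} .
\end{equation}

\underline{Step 3: summation over rounds.} Initial rounds with $G_k=0$ contribute nothing and can be omitted. Projection onto $\cA$ is nonexpansive, so
\[
\langle G_k,D_k\rangle\le\frac{\|D_k\|_\F^2-\|D_{k+1}\|_\F^2}{2\eta_k}+\frac{\eta_k}2\|G_k\|_\F^2 .
\]
The steps $\eta_k$ are nonincreasing, and $\sum_ka_k/\sqrt{a_1+\dots+a_k}\le2\sqrt{\sum_ka_k}$ for nonnegative $a_k$ with $a_1>0$. Hence
\[
\sum_k\langle G_k,D_k\rangle\le\frac{(2\delta\|\hA\|_\F)^2}{2\eta_K}+\sum_k\frac{\eta_k}2\|G_k\|_\F^2\le2\sqrt2\,\delta\|\hA\|_\F\Big(\sum_k\|G_k\|_\F^2\Big)^{1/2}.
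\]
By \eqref{eq:G}, the expectation is at most $15\,\delta Ls\|\hA\|_\F\sqrt{KT(p+T)}$. Finally, $\bar\pi$ is a feasible policy and $J_P$ is convex. Averaging \eqref{eq:one} over $k$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}

\begin{proof}
A difference of two independent observations is centered elliptical with shape $\Sigma_0$. It is almost surely nonzero because $P$ has no atoms. So \eqref{eq:tyler} applies, and integrating it gives
\begin{equation}\label{eq:eps}
\P(\cE^c)\le Ce^{-cn},\qquad \E[\hat\varepsilon;\,\delta<\hat\varepsilon\le c_0]\le C/\sqrt n,\qquad \E[\hat\varepsilon;\cE]\le C\sqrt{p/n}.
\end{equation}

\underline{Step 1: normalization.} Condition on the first subsample and suppose that $\cE$ holds. Rescale $\Sigma_0$ and $r$, leaving $P$ unchanged, so that $B=(\hA^{-1}\Sigma_0\hA^{-1})^{1/2}$ has $\tr B^2=p$. Then $\|B-I\|_\op\le\|B^2-I\|_\op=\hat\varepsilon\le1/2$. Since $\hA B(\hA B)^\top=\Sigma_0$, the remaining observations have the form $\xi_i=\mu_0+r_i\hA Bu_i$.

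Let $s_0^2=\E r^2/p$. The variance bound says that $s_0\|\hA B\|_\F\le\sigma$, so
\begin{equation}\label{eq:scale}
s_0\|A\|_\F\le3\sigma\qquad\text{for all }A\in\cA .
\end{equation}
The vector $e=(\hA B)^{-1}(\mu_0-m)$ is spherically distributed, with $\E ee^\top=s_0^2I/N$.

If $\hat\varepsilon\le\delta$, set $A_*=\hA B$ and $B'=I$. Otherwise set $A_*=\hA$ and $B'=B$. In both cases $A_*\in\cA$ and $z=B'(ru+e)$. The moment conditions of Assumption~\ref{ass:pilot} hold with
\[
s^2=4(s_0^2+\|e\|^2)+\frac1{pN}\sum_i\hat r_i^2 .
\]
As $\hat r_i\le2\|r_iu_i+e\|$ and $N\ge p$, we get $\E s^2\le Cs_0^2$. With \eqref{eq:scale}, this proves the first bound.

\underline{Step 2: the radii.} Let $\tilde r_i=\|B(r_iu_i+e)\|$ be the first entry in the definition of $\hat r_i$. Since $B^2-I$ has trace zero, (F1) gives $\E(\|Bu\|^2-1)^2\le2\hat\varepsilon^2/p$. Hence
\[
\E|\tilde r_i-r_i|\le\E r\;\E\big|\|Bu\|-1\big|+2\E\|e\|\le\sqrt p\,s_0\big(\hat\varepsilon\sqrt{2/p}+2/\sqrt N\big).
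\]
The direction $u'$ of the spherical vector $r_iu_i+e$ is uniform and independent of its length. If $a$ is a top right singular vector of $\hA B$, then $\|\hA Bu'\|\ge|\langle a,u'\rangle|\,\|\hA\|_\F/(2\sqrt p)$. So $\hat r_i<\tilde r_i$ requires $|\langle a,u'\rangle|<4\sqrt p/n^2$. By (F1) this has probability at most $4p/n^2\le1/n$. Thus $\E(\tilde r_i-\hat r_i)\le C\sqrt p\,s_0/n$. Together with Lemma~\ref{lem:radial},
\begin{equation}\label{eq:rad}
\E\,\dc(r,\hat r)\le C\sqrt p\,s_0\big(\hat\varepsilon/\sqrt p+1/\sqrt n\big).
\end{equation}

\underline{Step 3: the bound on $\gamma$.} If $h$ is convex and $1$-Lipschitz, then $t\mapsto\E h(tAu)$ is convex and $\|A\|_\F/\sqrt p$-Lipschitz. So for every $A\in\cA$,
\[
\dc(Az,A\hat z)\le s_0\|A\|_\F\|B'-I\|_\op+\|AB'e\|+\frac{\|A\|_\F}{\sqrt p}\,\dc(r,\hat r).
\]
Uniformly in $A$, the middle term is at most $\|\hA B'e\|+2\delta\|\hA\|_\F\|e\|$. The expectation of this is at most $C\sigma(n^{-1/2}+p/n)$. Let $\gamma=\sup_{A\in\cA}\dc(Az,A\hat z)$. By \eqref{eq:scale} and \eqref{eq:rad}, its expectation given the first subsample is at most
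\[
C\sigma\Big(\hat\varepsilon\,\mathbf 1_{\{\hat\varepsilon>\delta\}}+\frac{\hat\varepsilon}{\sqrt p}+\frac1{\sqrt n}+\frac pn\Big).
\]
The second bound now follows from \eqref{eq:eps}.

\underline{Step 4: the event $\cE^c$.} For every outcome and every $A\in\cA$, the second entry in the definition of $\hat r_i$ gives
\[
\dc(P,M_A)\le\int\|y-m\|\,P(\mathrm dy)+\frac{2n^2}N\sum_i\|\xi_i-m\| .
\]
The right side is independent of the first subsample and has expectation at most $Cn^2\sigma$. Multiplying by $\P(\cE^c)\le Ce^{-cn}$ gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\underline{Upper bound.} If $N=0$ or $\delta>c_0$, then $\mathfrak r\ge c$. The point mass $M$ at one observation has $\E\,\dc(P,M)\le\sqrt2\,\sigma$, and \eqref{eq:stab} gives the claim.

Otherwise, condition on the first three subsamples. On $\cE^c$ use \eqref{eq:stab} for each policy, and on $\cE$ use Theorem~\ref{thm:match}. Then take expectations by Proposition~\ref{prop:pilot}. If $T>N$, part (i) gives $CL\sigma T\sqrt{p/n}+T\tau$. If $T\le N$, then $KT\ge N/2$, and part (ii) gives
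\[
CL\sigma T\Big(\frac1{\sqrt n}+\frac pn+\frac{\sqrt{p(p+T)}}n\Big)+3T\tau .
\]
Both bounds are at most $CL\sigma T\mathfrak r+3T\tau$.

\underline{Lower bound.} Since $\mathfrak R$ is nonincreasing in $n$, we may assume $n\ge p$. By rescaling, it suffices to give instances in which $L$ and $\sigma$ are bounded by absolute constants. Let $T_0=\min\{T,n\}$. We prove the three bounds $c/\sqrt n$, $cp/n$ and $c\sqrt{pT_0}/n$, whose maximum is at least $c\,\mathfrak r$. In each instance only the first-stage decision is nontrivial.

\underline{(a) The term $n^{-1/2}$.} This is the usual two-point newsvendor argument \citep[cf.][]{cheung2019}. Let $x\in[1,2]$ and $f=\sum_t\big(x+2(\|\xi_t\|-x)_+\big)$. Let $\xi=ru$, where $r$ is uniform on $[2,3]$ with probability $1/2+\alpha$ and uniform on $[1/2,1]$ otherwise. The expected cost is $-2\alpha Tx$ plus a constant. Take $\alpha=\pm a/\sqrt n$, with $a$ so small that the two sample laws have total variation distance at most $1/2$. For every $x$ the two regrets sum to $2aT/\sqrt n$. So one of the expected regrets is at least $aT/(2\sqrt n)$.

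\underline{(b) The term $p/n$.} Let $I/2\preceq X\preceq2I$, and let $f$ be the extension, with $R=2$, of the jointly convex function $\sum_t(\xi_t^\top X^{-1}\xi_t+\beta\tr X)$. For $\Sigma\in\cS$,
\begin{equation}\label{eq:identity}
\tr(X^{-1}\Sigma)+\tr X-2\tr\Sigma^{1/2}=\|X^{-1/2}(X-\Sigma^{1/2})\|_\F^2\ge\tfrac12\|X-\Sigma^{1/2}\|_\F^2 .
\end{equation}
Also $\|X^2-\Sigma\|_\F\le4\|X-\Sigma^{1/2}\|_\F$. So the regret under $P_\Sigma$ is at least $\beta T\|X^2-\Sigma\|_\F^2/32$. Lemma~\ref{lem:assouad} gives worst-case expected regret at least $cTp/n$.

\underline{(c) The term $\sqrt{pT_0}/n$.} We may assume that $T_0\ge p$, that $pT_0\ge n$, and that $p$ exceeds a large absolute constant. In the other cases, (a) or (b) already gives the bound.

Let $S=(\beta T)^{-1}\sum_t\xi_t\xi_t^\top$, so that $\E S=\Sigma$ under $P_\Sigma$. By (F1) and (F3), there is an absolute $C_1\ge2$ such that $w=C_1\sqrt{p/T_0}$ satisfies
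\[
\P(\|S-\Sigma\|_\op>w/2)\le2e^{-p},\qquad\E\|S-\Sigma\|_\op^2\le w^2\qquad(\Sigma\in\cS).
\]
Let $\phi(y)=y^2/(2w)$ for $|y|\le w$ and $\phi(y)=|y|-w/2$ otherwise. For $X\in\cS$ define
\[
g(X,\xi_{1:T})=\beta T\big(\tr S+\tr\phi(S-X)\big).
\]
The function $\psi(y)=y+\phi(y)$ is convex and nondecreasing, so $\tr\psi(\cdot)$ is convex and monotone for $\preceq$. The map $(X,\xi)\mapsto S-X$ is convex for $\preceq$. Hence $g=\beta T(\tr\psi(S-X)+\tr X)$ is jointly convex. Its gradient in $\xi_t$ is $2\psi'(S-X)\xi_t$, of norm at most $4\|\xi_t\|$. Let $f\in\mathcal F_T(8)$ be its extension with $R=2$.

For $X,\Sigma\in\cS$ we have $\|X-\Sigma\|_\op\le\kappa\le w/2$. When $\|S-\Sigma\|_\op\le w/2$, the spectra of $S-X$ and $S-\Sigma$ both lie where $\phi$ is quadratic. Using convexity in the remaining case,
\[
\tr\phi(S-X)-\tr\phi(S-\Sigma)\ge\langle\phi'(S-\Sigma),\Sigma-X\rangle+\frac{\|X-\Sigma\|_\F^2}{2w}\,\mathbf 1_{\{\|S-\Sigma\|_\op\le w/2\}} .
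\]
Since $\E S=\Sigma$ and $\phi'(y)=y/w$ on $[-w,w]$, the Cauchy--Schwarz inequality gives
\[
\|\E\phi'(S-\Sigma)\|_\op\le w^{-1}\E\big[\|S-\Sigma\|_\op;\ \|S-\Sigma\|_\op>w\big]\le\sqrt2\,e^{-p/2}.
\]
The decision $X=\Sigma$ is feasible, and $X-\Sigma$ has nuclear norm at most $p\kappa$. Therefore
\[
\Reg_{P_\Sigma}(X)\ge\beta T\Big(\frac{\|X-\Sigma\|_\F^2}{4w}-\sqrt2\,p\kappa e^{-p/2}\Big).
\]
By Lemma~\ref{lem:assouad}, the worst-case expected regret is at least
\[
T\Big(c\,\frac{\sqrt{pT_0}}n-\sqrt{\frac{2p}n}\,e^{-p/2}\Big).
\]
As $\sqrt{pT_0}/n\ge n^{-1/2}$ and $p$ is large, the second term is at most half of the first.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
Part (i). Let $\bar\xi$ be the projection of $\xi$ onto the ball of radius $2$. For symmetric $X$ with $\|X\|_\op\le1$, put
\[
f(X,\xi)=-\frac{\bar\xi^\top X\bar\xi}{\beta p}+\frac{\tr X}p+\frac{\kappa\|X\|_\F^2}{2p}.
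\]
This is convex in $X$ and $C$-Lipschitz in $\xi$. Under $P_\Sigma$ with $\Sigma\in\cS$, the regret equals $\|I+\kappa X-\Sigma\|_\F^2/(2p\kappa)$. Lemma~\ref{lem:assouad} gives the lower bound $c\kappa$.

Part (ii). For large $p$ there are $2J$ unit vectors $a_{j,0},a_{j,1}$, with $J\ge2e^{cp}$, whose pairwise inner products are at most $1/2$. For $x\in[0,1/2]^{2J}$ let
\[
f(x,\xi)=\max_{j,i}\big(\langle a_{j,i},\xi\rangle-\tfrac12-x_{j,i}\big)_++\frac1{2J}\sum_{j,i}x_{j,i}.
\]
Draw $\omega\in\{0,1\}^J$ uniformly, and let $P$ be uniform on the points $a_{j,\omega_j}$. We may take $L=\sigma=1$. The regret equals $(2J)^{-1}\sum_j(1/2-x_{j,\omega_j}+x_{j,1-\omega_j})$. At least $J/2$ indices $j$ do not occur in the sample. For each of them the summand has conditional expectation $1/2$. So the expected regret is at least $1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

\begin{proof}
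The class of cost-blind models is closed under rescaling of noise and cost, so we may take $L=24$ and $\sigma=4$. The condition $p\le n\le cp^2$ makes $p$ as large as we wish. We draw an instance at random and fix it at the end.

\underline{Step 1: a direction independent of the data.} Let $\ell=\lfloor p/2\rfloor$, and let $\Theta$ be an $\ell\times\ell$ matrix with i.i.d.\ $N(0,1/n)$ entries. Let $P^\Theta$ be the law of
\[
\xi=p^{-1/2}(g_1,\ \Theta g_1+g_2,\ g_3),
\]
where the $g_i$ are independent standard Gaussian vectors of dimensions $\ell,\ell,p-2\ell$. If $\|\Theta\|_\op\le3$, its covariance is at most $16I/p$, so $P^\Theta\in\mathcal P(4)$.

Let $U$ be the $n\times\ell$ matrix of observed values of $g_1$, and let $\Omega=nI+U^\top U$. By Gaussian conjugacy,
\[
\Theta=\bar\Theta+\Gamma\Omega^{-1/2},\qquad\bar\Theta=\E[\Theta\mid\cD],
\]
where $\Gamma$ is a standard Gaussian matrix independent of $\cD$. Let $W$ be the symmetric $p\times p$ matrix whose $(2,1)$ block is $\Gamma/(6\sqrt\ell)$, whose $(1,2)$ block is its transpose, and whose other blocks vanish. If $\|\Gamma\|_\op>3\sqrt\ell$, put $W=0$ instead. Then $\|W\|_\op\le1/2$, and $W$ is independent of $\cD$.

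By (F2) and Chebyshev's inequality, with probability at least $0.9$ we have
\[
\|\Theta\|_\op\le3,\quad\|\Gamma\|_\op\le3\sqrt\ell,\quad\Omega\preceq10nI,\quad\|\Gamma\|_\F^2\ge\frac{\ell^2}2,\quad|\langle\Gamma,\bar\Theta\rangle|\le\frac{\ell^2}{20\sqrt n}.
\]
The last condition uses $\E\langle\Gamma,\bar\Theta\rangle^2=\E\|\bar\Theta\|_\F^2\le\ell^2/n$. On this event $\langle\Gamma,\Theta\rangle\ge\ell^2/(10\sqrt n)$. Hence, for an absolute constant $a>0$,
\[
\E_{P^\Theta}[\xi^\top W\xi]=\frac{\langle\Gamma,\Theta\rangle}{3p\sqrt\ell}\ge4a\kappa,\qquad\operatorname{Var}_{P^\Theta}(\xi^\top W\xi)\le\frac{128}p .
\]
Since $p\kappa^2=p^2/n$ is large, on the same event
\begin{equation}\label{eq:true}
P^\Theta\big(\|\xi\|\le8,\ \xi^\top W\xi\ge2a\kappa\big)\ge1-\tfrac14-\tfrac1{10}.
\end{equation}

\underline{Step 2: decoys.} Fix $\xi$ with $\|\xi\|\le8$. The variable $\xi^\top W\xi$ equals either zero or a centered Gaussian variable of variance at most $C/p$. So $\P(\xi^\top W\xi>a\kappa)\le e^{-c_1p^2/n}$ for an absolute $c_1>0$.

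Let $J=\lfloor e^{c_1p^2/n}/100\rfloor\ge1$. Let $W_1,\dots,W_J$ be copies of $W$, independent of each other and of everything above. By a union bound, Fubini's theorem and Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:decoy}
P^\Theta\big(\|\xi\|\le8,\ \max_i\xi^\top W_i\xi>a\kappa\big)\le\tfrac1{10}.
\end{equation}

\underline{Step 3: the program.} Let the decision be a matrix $Y$ with $\frac23I\preceq Y\preceq2I$. For $0\le j\le J$, let $f_j$ be the extension, with $R=8$ and $L=24$, of
\[
\max\Big\{\xi^\top Y^{-1}\xi,\ \ \|\xi\|^2+a\kappa,\ \ \max_{i\le j}\xi^\top(I+W_i)\xi\Big\}.
\]
Then $f_j\in\mathcal F_1(24)$. Put $H_j=f_j(I,\cdot)$. By Lemma~\ref{lem:ext}, $f_j(Y,\cdot)\ge H_j$ for all $Y$. So $Y=I$ is optimal for every law and every monotone functional. Also $H_0\le H_1\le\dots\le H_J\le H_0+32$.

Take $j$ uniform on $\{0,\dots,J-1\}$, independently of the rest, and consider the feasible point $Y_W=(I+W)^{-1}$. The function $f_j(Y_W,\cdot)$ is $H_{j+1}$ with $W$ in place of $W_{j+1}$. Given $\cD$, $j$ and any randomization of the model, the lists $(W_1,\dots,W_j,W)$ and $(W_1,\dots,W_{j+1})$ have the same law. Therefore
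\[
\E\big[\rho_\cD(f_j(Y_W,\cdot))-\rho_\cD(H_j)\big]=\frac1J\,\E\big[\rho_\cD(H_J)-\rho_\cD(H_0)\big]\le\frac{32}J .
\]
The variable on the left is nonnegative. So with probability at least $0.9$, the point $Y_W$ is a $\tau$-solution for $\tau=320/J\le Ce^{-cp^2/n}$.

\underline{Step 4: conclusion.} With probability at least $0.7$, the events of Steps 1--3 all occur. The difference $f_j(Y_W,\xi)-H_j(\xi)$ is nonnegative everywhere. It is at least $a\kappa$ when $\xi$ lies in the set in \eqref{eq:true} but not in the set in \eqref{eq:decoy}. So $Y_W$ has regret at least $a\kappa/2$ under $P^\Theta$.

By Fubini's theorem, some fixed value of $(\Theta,j,W_1,\dots,W_J)$ with $\|\Theta\|_\op\le3$ gives these events conditional probability at least $1/2$. This value defines the required $f$ and $P$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mle}}

\begin{proof}
By rescaling, take $\sigma=1$ and allow $L\le C$. Then $\widehat P=N(0,S/p)$, where $S=U^\top U/n$ and $U$ is an $n\times p$ standard Gaussian matrix. The assumptions make $p$ large and give $p^{-1/2}\le\kappa\le1/8$, with $\kappa$ as small as we wish.

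\underline{Step 1: the estimation error.} Let $Z_0$ be the matrix $(S^{1/2}-I)/(4\kappa)$ with its eigenvalues clipped to $[-1/2,1/2]$, and let $\chi(Z)=\tr(I+Z)^{-1}/p$. By (F2), no clipping occurs with probability at least $1-2e^{-p/2}$, and then
\[
S-I=8\kappa Z_0+16\kappa^2Z_0^2 .
\]
Condition on the first $\lfloor p/2\rfloor$ columns of $U$ and consider the off-diagonal block of $S$, which is then Gaussian. By (F2) and Chebyshev's inequality, $\|S-I\|_\F^2\ge cp\kappa^2$ with probability tending to one as $p\to\infty$. On these two events $\|Z_0\|_\F^2\ge ap$ for an absolute $a\in(0,1/4]$.

The vector of singular values is a $1$-Lipschitz function of a matrix in the Frobenius norm. So $\chi(Z_0)$ is Lipschitz in $U$ with constant $1/(\kappa\sqrt{pn})=1/p$. By the Gaussian Poincar\'e inequality, its variance is at most $p^{-2}$. Also $\tr(S-I)/p$ is centered with variance $2/(np)$. Hence, with probability at least $1/2$, the two events above hold together with
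\[
|\chi(Z_0)-\E\chi(Z_0)|+|\tr(S-I)|/p\le a\kappa .
\]
We work on this event. Define the deterministic number $\theta=\E\chi(Z_0)-2a\kappa$. Comparing eigenvalues gives
\[
\tr\big(Z_0(I+Z_0)^{-1}(S-I)\big)\ge4\kappa\|Z_0\|_\F^2\ge4a\kappa p .
\]
Since $(I+Z_0)^{-1}S=(I+Z_0)^{-1}+(S-I)-Z_0(I+Z_0)^{-1}(S-I)$, we obtain
\begin{equation}\label{eq:margin}
\tr\big((I+Z_0)^{-1}S\big)/p\le\theta-a\kappa,\qquad\chi(Z_0)\ge\theta+a\kappa .
\end{equation}
Moreover, $\chi(Z_0)\ge1-\tr Z_0/p\ge1-a/8$, so $\theta\ge7/8$.

\underline{Step 2: the program.} For symmetric $Z$ with $\|Z\|_\op\le1/2$, let $f$ be the extension, with $R=4$, of the jointly convex function
\[
g(Z,\xi)=\underbrace{\xi^\top(I+4\kappa Z)^{-1}\xi+4\kappa\tr Z/p}_{g_1}+\underbrace{\big(\xi^\top(I+Z)^{-1}\xi-\theta\big)_+}_{g_2}.
\]
As $S\preceq2I$, the expectations of $f$ and $g$ differ by at most $Ce^{-cp}$ under both $P$ and $\widehat P$, uniformly in $Z$.

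By the identity in \eqref{eq:identity},
\[
\E_{\widehat P}\,g_1(Z,\xi)-\E_{\widehat P}\,g_1(Z_0,\xi)\ge8\kappa^2\|Z-Z_0\|_\F^2/p .
\]
By \eqref{eq:margin} and Bernstein's inequality for Gaussian quadratic forms, $\E_{\widehat P}\,g_2(Z_0,\xi)\le Ce^{-cp^2/n}\le p^{-10}$. Since $g_2\ge0$, every exact minimizer $\widehat Z$ satisfies $\|\widehat Z-Z_0\|_\F^2/p\le Cp^{-9}$. Thus
\[
|\chi(\widehat Z)-\chi(Z_0)|\le4\|\widehat Z-Z_0\|_\F/\sqrt p\le a\kappa/2 .
\]

\underline{Step 3: the true cost.} For every $Z$ we have $\E_Pg_1(Z,\xi)\ge1$. By Jensen's inequality and \eqref{eq:margin}, $\E_Pg_2(\widehat Z,\xi)\ge\chi(\widehat Z)-\theta\ge a\kappa/2$. On the other hand, the decision $Z=I/2$ has $\E_Pg_1\le1+4\kappa^2$ and
\[
\E_Pg_2\le\E\big(\tfrac23\|\xi\|^2-\tfrac78\big)_+\le Ce^{-cp}.
\]
So the regret of $\widehat Z$ is at least $a\kappa/2-4\kappa^2-Ce^{-cp}\ge a\kappa/4$.
\end{proof}

\end{document}
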